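# The Price of Maximality: Query bounds for attacking mixtures of convex classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attack on a mixture of $m$ classifiers is *maximal* if no admissible perturbation fools a strict superset of the classifiers that it fools. The lattice climber attack (LCA) obtains this guarantee with up to $T\,m(m+1)/2$ gradient computations, where $T$ is the number of iterations of its inner solver. Earlier attacks use $O(Tm)$. We ask whether the extra factor is necessary. We consider classifiers with convex margin functions on $\mathbb R^d$, accessed through values and gradients, under any $\ell_p$ threat model. We assume that jointly vulnerable classifiers can be fooled with slack $(md)^{-8}$, and that $\log m$ is at most a small multiple of $d$. In this setting, we show that the deterministic query complexity of maximality is $\tilde\Theta(md\min\{m,d\})$. For $m\le d$, LCA with a cutting-plane inner solver is therefore optimal among deterministic attacks, up to logarithmic factors. For larger $m$, the bound is attained by a new *lazy lattice climber*. Randomized attacks need $\tilde\Omega(m\sqrt d\min\{m,d\})$ queries, a bound that we do not match.

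## 1 Introduction

Small perturbations of an input can change the prediction of a classifier [9]. One proposed defense is to draw the classifier at random from a finite family [14]. Evaluating such a *mixture* calls for an attack that fools many of its members at once, and an optimal attack is NP-hard to compute even for binary linear classifiers [13, 8].

Research has therefore turned to weaker guarantees. Against binary linear classifiers that are all correct on the clean input, the ARC attack of Dbouk and Shanbhag [7] fools some member whenever this is possible. Gnecco Heredia, Negrevergne and Chevaleyre [8] call this property *effectiveness*. They order the jointly vulnerable subsets of the mixture in an *adversarial lattice* and ask for *maximality*: the attack should reach a maximal element. Their lattice climber attack (LCA) keeps a pool of fooled classifiers. It tries to add each classifier in turn, and attacks the whole pool again every time. They prove maximality for binary linear classifiers, by an argument that applies whenever the pool can be attacked reliably, and in particular to convex margin functions.

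The guarantee has a cost. With $T$ inner iterations, the counts given in [8] are $Tm$ gradients for projected gradient descent (PGD) on the expected loss, at most $4Tm$ for ARC, and at most $Tm(m+1)/2$ for LCA. Consecutive pools are almost identical, so one might hope to share work between them and return to a linear count.

Known lower bounds do not exclude this. Minimizing one convex function to accuracy $\gamma$ takes order $d\log(1/\gamma)$ queries when $\gamma$ is small [12]. Woodworth and Srebro [16] prove deterministic bounds for sums that multiply the number of functions by a number of iterations, in a dimension at least as large as the total number of queries. Carmon et al. [5] prove a randomized bound $\Omega(m\gamma^{-2/3})$ for the maximum of $m$ functions in high dimension. All these results concern a single convex program, and $O(md\log(1/\gamma))$ queries solve such a program. To our knowledge, no earlier bound separates maximality from a single convex program in this model.

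We make three contributions. They concern convex margin functions under the slack assumption of Definition 1, and the lower bounds assume that $\log m$ is at most a small multiple of $d$.

First, in Sections 3.1 and 3.2 we prove that deterministic maximal attacks need $\Omega(md\min\{m,d\}/\log(md))$ queries. The proof hides an independent convex problem at each of exponentially many nodes of the lattice. It then shows that each of these problems forces a pass over the pool for almost every dimension.

Second, in Section 3.3 we prove a weaker bound for randomized attacks. It still exceeds the cost of a single convex program once $m$ is well above $\sqrt d$.

Finally, in Section 4 we give an attack whose pool never exceeds $\tilde O(d)$ classifiers and which matches the deterministic bound. For binary linear classifiers under $\ell_\infty$ attacks, its running time is linear in $m$.

| Goal (slack $(md)^{-8}$) | Lower bound | Upper bound |
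|---|---|---|
| Fool one member, or all members, if possible | | $\tilde O(md)$ (classical) |
| Maximality, deterministic | $\tilde\Omega(md\min\{m,d\})$ (Theorem 1) | $\tilde O(md\min\{m,d\})$ (Theorem 3) |
| Maximality, randomized | $\tilde\Omega(m\sqrt d\min\{m,d\})$ (Theorem 2) | $\tilde O(md\min\{m,d\})$ (Theorem 3) |

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$ and $a^+=\max\{a,0\}$. The Euclidean norm of a vector $z$ is $|z|$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(md)$. All implied constants are absolute.

**Problem setting.** Fix $p\in[1,\infty]$. After translation and scaling, the clean input is $0$ and the admissible points form the unit $\ell_p$ ball $B\subset\mathbb R^d$. Classifier $i\in[m]$ has a *margin function* $f_i:\mathbb R^d\to\mathbb R$ and is *fooled* at $x$ if $f_i(x)\le0$. For a binary classifier, $f_i$ is the score multiplied by the true label. Put
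$$S(x)=\{i: f_i(x)\le0\},\qquad V(S)=\{x\in B: S\subseteq S(x)\}.$$
A set $S$ is *vulnerable* if $V(S)\ne\emptyset$. A point $x\in B$ is *maximal* if no vulnerable set strictly contains $S(x)$. Equivalently, $S(x)$ is a maximal element of the adversarial lattice of [8]. The weights of the mixture play no role.

**Definition 1 (Regular mixture).** *Let $0<\gamma\le1$. A mixture is $\gamma$-regular if*

1. *every $f_i$ is convex and $1$-Lipschitz for the $\ell_p$ norm, and*
2. *for every vulnerable set $S$ there is $x\in B$ with $f_i(x)\le-\gamma$ for all $i\in S$.*

Convex margins include binary linear classifiers, and multiclass linear classifiers under a targeted attack. Some slack $\gamma$ is needed to bound the number of queries, even for one convex classifier [12].

**Attacks and their cost.** An attack knows $m,d,p$ and $\gamma$. A *query* is a pair $(i,x)\in[m]\times B$. It returns $f_i(x)$ and the subgradient of $f_i$ at $x$ of least Euclidean norm. All other computation is free. Our lower bounds only use that two functions that agree near $x$ give the same answer at $x$. They therefore also hold when higher derivatives are available.

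As inner solver we use the classical center-of-gravity method [3, 12].

**Lemma 1 (Pool attack).** *Let $T=\lceil3d\ln(2/\gamma)\rceil$. In a $\gamma$-regular mixture, $T|S|$ queries suffice to decide deterministically whether $S$ is vulnerable, and to find a point of $V(S)$ if it is.*

The proof is recalled in Appendix A.1. Thus $Tm$ queries suffice to fool some classifier, or all of them, whenever this is possible. With this solver in place of PGD, LCA is maximal and makes at most $Tm(m+1)/2$ queries.

## 3 Limits of maximal attacks

Throughout this section, $C$ is a sufficiently large absolute constant and $C\le m\le2^{d/C}$. We set
$$k=\left\lfloor\min\left\{\frac m2,\frac d8\right\}\right\rfloor,\qquad D=d-4k,\qquad \eta=\frac1{6D},\qquad \Lambda=2dm^2,\qquad \rho=\sqrt d\,\Lambda .$$
We write $\Lambda x=(u,z)$ with $u\in\mathbb R^{4k}$ and $z\in\mathbb R^D$. Note that $D\ge d/2$, and that $|z|\le\rho$ whenever $x\in B$.

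### 3.1 Hiding independent problems in the lattice

In our construction, $u$ selects a pool of $k$ classifiers, and $z$ must solve a convex problem that belongs to this pool alone. Two pools that differ in one classifier receive unrelated problems. This is what prevents an attack from reusing its work.

**Definition 2 (Pool problem).** *A pool problem on a $k$-element set $R$ is a family $(g_i)_{i\in R}$ of convex functions on $\mathbb R^D$ that are $2\sqrt D$-Lipschitz for the Euclidean norm and satisfy $g_i(0)\le1$. It is* live *if $\max_i g_i(z)\le-\eta$ for some $z$ with $|z|\le\sqrt D$. It is* dead *if $\max_i g_i(z)\ge\eta$ for all $z$.*

Split $[m]$ into $2k$ groups whose sizes differ by at most one. A set is *spread* if it has at most one member in each group. A *candidate* is a spread set of size $k$.

Each group owns two coordinates $(\alpha,\beta)$ of $u$. If $i$ is the $j$-th member of its group, with $j\ge1$, let
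$$\pi_i(u)=1-\beta+2j\alpha-j^2 .$$
Define a convex penalty $\varphi$ and, for each candidate $R$, an affine deficit $\Delta_R$:
$$\varphi(u)=\max\Big\{0,\ \max_{\text{groups }J}\sum_{i\in J}\pi_i(u)^+-1,\ \sum_{i=1}^m\pi_i(u)^+-k\Big\},\qquad \Delta_R(u)=\sum_{i\in R}\big(1-\pi_i(u)\big).$$

Suppose that each candidate $R$ has been given a pool problem $(g_i^R)_{i\in R}$ that is live or dead. We call $R$ live or dead accordingly. With $G=3\sqrt D\rho$ and $\sigma=\eta/(4kG)$, set
$$F_i(u,z)=\max\Big\{2k\varphi(u)-\sigma,\ \ 1-\pi_i(u)-\sigma,\ \ \max_{R\ni i}\Big(\frac{g_i^R(z)}G-3\Delta_R(u)\Big)\Big\},\tag{1}$$
and $f_i(x)=F_i(\Lambda x)/(3m^3\rho)$. A candidate $R$ is *active* at $x$ if
$$3\Delta_R(u)+2k\varphi(u)\le1+\sigma .$$
This condition does not depend on the pool problems.

**Lemma 2 (Embedding).** *The mixture $(f_i)$ is $(md)^{-8}$-regular, and none of its members is fooled at $0$. Moreover:*

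(a) *At most one candidate is active at any $x\in B$. Deleting the terms of the inactive candidates from (1) does not change $f_i$ near $x$.*

(b) *The vulnerable sets are exactly the spread sets of size less than $k$ and the live candidates.*

(c) *If $x\in B$ and $S(x)$ is a candidate $R$, then $R$ is active at $x$ and $\max_{i\in R}g_i^R(z)<\eta$.*

(d) *Every spread set of size less than $k$ is contained in at least $m/4$ candidates.*

The proof is in Appendix A.2. We say that a query $(i,x)$ *touches* $R$ if $R$ is active at $x$ and $i\in R$. By (a), a query touches at most one candidate, and its answer depends on no other pool problem. By (b) and (d), a maximal point either fools a live candidate, or fools a set that lies below at least $m/4$ candidates, all of them dead.

### 3.2 Deterministic attacks

It remains to make one pool problem cost almost $kD$ queries.

**Lemma 3 (One pool is expensive).** *Let $L=\lceil\log_2(1+\rho^2/\eta^2)\rceil$ and $q=\lfloor k/4\rfloor\lfloor D/(5L)\rfloor$. An adversary can answer $q$ adaptive queries $(i,z)$ to a pool problem, with $|z|\le\rho$, so that at every moment the answers given so far are consistent both with a live pool problem and with a dead one.*

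As in Woodworth and Srebro [16], the adversary builds a chain of directions. It gives each new link of the chain to classifiers that the attack has not queried in the current round. In [16], each new direction is orthogonal to all earlier queries. This is impossible here, since there are about $kD/L$ queries in dimension $D$.

We use a log-determinant potential to show that few directions can have been explored for a constant fraction of the pool. A direction orthogonal to those splits into $L$ pieces, each nearly orthogonal to all the queries made to one classifier. These pieces together form the next step of the chain. The proof is in Appendix A.3.

**Theorem 1 (Deterministic cost of maximality).** *Let $p\in[1,\infty]$ and $C\le m\le2^{d/C}$. A deterministic attack that returns a maximal point on every $(md)^{-8}$-regular mixture makes, in the worst case,*
$$\Omega\!\left(\frac{m\,d\,\min\{m,d\}}{\log(md)}\right)$$
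*queries.*

The proof is in Appendix A.4. For $m\le d$ and $\gamma=(md)^{-8}$, the bound reads $\Omega(Tm^2/\log^2d)$. In this regime, no deterministic attack improves on the count $Tm(m+1)/2$ by more than a factor $O(\log^2d)$, whatever its loss, ordering or warm start.

### 3.3 Randomized attacks

The embedding also applies to randomized attacks. We make each candidate live with probability $24/m$, so that live candidates are rare but most vulnerable sets can be extended to one. The pool problems combine the randomly assigned chain of Carmon et al. [5] with a variant of the wall function of Bubeck et al. [4].

**Theorem 2 (Randomized cost of maximality).** *Let $p\in[1,\infty]$ and $C\le m\le2^{d/C}$. Suppose that, on every $(md)^{-8}$-regular mixture, a randomized attack makes at most $N$ queries and returns a maximal point with probability at least $1/2$. Then*
$$N=\Omega\!\left(m\min\{m,d\}\sqrt{\frac d{\log(md)}}\right).$$

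The proof is in Appendix A.5. At $m=d$, attacking the whole mixture once costs $\tilde O(d^2)$ queries, while maximality costs $\tilde\Omega(d^{5/2})$ even with randomization.

## 4 Lazy lattice climber

### 4.1 Convex classifiers

For $m>d$, the bound of Theorem 1 grows only linearly with $m$, and LCA can indeed be improved. A classifier that is already fooled at the current point need not join the pool. If the current point is a centroid, each classifier that does join removes a constant fraction of the remaining volume, so the pool stays small.

Keeping only violated constraints is familiar from Clarkson's algorithm [6]. That a small pool can determine a maximal element is known from Wegner's theorem on $d$-collapsibility [15]. Algorithm 1 finds such a pool with few queries.

Given $f_i(\bar x)>0$ and a subgradient $a$ of $f_i$ at $\bar x$, to *cut $K$ with $i$* is to replace $K$ by $K\cap\{x:\langle a,x-\bar x\rangle\le0\}$.

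> **Algorithm 1: Lazy lattice climber**
>
> 1. Set the pool $P=\emptyset$, the untested set $U=[m]$, and $K=B$.
> 2. Let $\bar x$ be the centroid of $K$. Query every member of $P\cup U$ at $\bar x$.
> 3. If some $i\in P$ is not fooled at $\bar x$, cut $K$ with $i$ and go to step 2.
> 4. For each $j\in U$ that is not fooled at $\bar x$:
>    - remove $j$ from $U$ and test $P\cup\{j\}$ by Lemma 1;
>    - if this set is vulnerable, add $j$ to $P$, cut $K$ with $j$ and go to step 2.
> 5. Return $\bar x$.

**Theorem 3 (The lazy climber is maximal).** *On every $\gamma$-regular mixture, Algorithm 1 returns a maximal point after at most $Tm(1+\min\{m,T\})$ queries, where $T=\lceil3d\ln(2/\gamma)\rceil$.*

The proof is in Appendix A.6. Together with Theorem 1, it settles the deterministic complexity up to logarithmic factors.

**Corollary 1.** *For $p\in[1,\infty]$ and $C\le m\le2^{d/C}$, the deterministic query complexity of finding a maximal point of an $(md)^{-8}$-regular mixture is $\tilde\Theta(md\min\{m,d\})$.*

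### 4.2 Binary linear classifiers

One query reveals a linear classifier, so Theorems 1 and 2 do not extend to that class, and the relevant cost is running time. Here the freedom to choose which maximal element to reach matters.

We use the Hitting Set conjecture of Abboud, Vassilevska Williams and Wang [1]. It states that for every $\delta>0$ there is $c$ such that the following problem has no $O(n^{2-\delta})$-time algorithm. Given two lists of $n$ subsets of a universe of size at most $c\log n$, decide whether some set in the first list meets every set in the second.

**Proposition 1.** *Consider $\gamma$-regular mixtures of binary linear classifiers with $p=\infty$.*

(a) *A maximal point can be found with $m\cdot\mathrm{poly}(d,\log(1/\gamma))$ arithmetic operations.*

(b) *Assume the Hitting Set conjecture. For every $\delta>0$ there is $c$ such that, even for $d\le c\log m$ and $\gamma=1/(4d)$, no $O(m^{2-\delta})$-time algorithm computes the final pool of LCA, run with exact pool attacks in a given order. The same holds for deciding whether a given point is maximal.*

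The proof is in Appendix A.7.

## 5 Conclusions and future work

On regular convex mixtures with the slack considered here, a deterministic maximal attack costs as much as $m$ separate attacks on pools of $\min\{m,d\}$ classifiers, up to logarithmic factors. The quadratic count of LCA is unavoidable for such attacks when $m\le d$. When $m\gg d$, the lazy climber removes it.

Three questions remain open. For randomized attacks, our bounds differ by a factor of about $\sqrt d$. Our hard instances have a small slack, and a large Euclidean slack allows cheaper dimension-free solvers [5]. Finally, the lower bounds concern exact maximality, and an attack that may overlook extensions of small weight could be cheaper.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Let $S$ be vulnerable, and let $x^*$ fool it with slack $\gamma$. The set $(1-\gamma/2)x^*+(\gamma/2)B$ lies in $B$ and within $\ell_p$ distance $\gamma$ of $x^*$. Hence
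$$\operatorname{vol}V(S)\ge(\gamma/2)^d\operatorname{vol}B>(1-1/e)^T\operatorname{vol}B.\tag{2}$$

Start with $K=B$, and query all of $S$ at the centroid of $K$. If all members are fooled, stop. Otherwise cut $K$ with a member that is not fooled, and repeat. If its subgradient is zero, that member can never be fooled and we stop.

By convexity, every cut preserves $V(S)\subseteq K$. By Grünbaum's theorem [11], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. So by (2), $T$ cuts certify that $S$ is not vulnerable. ∎

### A.2 Proof of Lemma 2

For $|z|\le\rho$ we have $g_i^R(z)\le1+2\sqrt D\rho\le G$.

**(a)** If $R$ is inactive at $x$, its term in (1) is at most $1-3\Delta_R<2k\varphi-\sigma$. By continuity, it does not attain the maximum anywhere near $x$.

Let $R\ne R'$ be candidates. Every $\pi_i$ is at most $1+\varphi$, and $|R\cap R'|\le k-1$. Therefore
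$$\sum_{i\in R}\pi_i+\sum_{i\in R'}\pi_i=\sum_{i\in R\cup R'}\pi_i+\sum_{i\in R\cap R'}\pi_i\le(k+\varphi)+(k-1)(1+\varphi).$$
This gives $\Delta_R+\Delta_{R'}\ge1-k\varphi$. If both candidates were active, adding the two conditions would give $3+k\varphi\le2+2\sigma$, which is false.

**(b) and (c).** Suppose that $x\in B$ fools a nonempty set $S$. Then $2k\varphi\le\sigma$, and $\pi_i\ge1-\sigma$ for $i\in S$. Two members in one group would give $\varphi\ge1-2\sigma$. Having $k+1$ members would give $\varphi\ge1-(k+1)\sigma$. Both are impossible because $(k+2)\sigma<1$. So $S$ is spread and $|S|\le k$.

If $S$ is a candidate $R$, then $\Delta_R\le k\sigma$, so $R$ is active. Also $g_i^R(z)\le3k\sigma G<\eta$ for every $i\in R$. This proves (c) and shows that $R$ is not dead.

Conversely, let $S$ be spread with $|S|\le k$. Define $u^S$ by giving a group the coordinates $(j',j'^2)$ if its $j'$-th member is in $S$, and $(0,0)$ if it has no member in $S$. At $(j',j'^2)$, the $j$-th member has $\pi_i=1-(j-j')^2$. Hence $\pi_i(u^S)=1$ for $i\in S$, and $\pi_i(u^S)\le0$ otherwise. It follows that $\varphi(u^S)=0$ and that $\Delta_R(u^S)\ge1$ for every candidate $R\ne S$.

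Take $z=0$ if $|S|<k$. If $S$ is a live candidate, take the point $z$ of Definition 2. In both cases $F_i(u^S,z)\le-\sigma$ for all $i\in S$. The Euclidean norm of $(u^S,z)$ is at most $2\sqrt d\,m^2$, so its $\ell_p$ norm is at most $\Lambda$. It therefore corresponds to a point of $B$, which proves (b).

**(d)** Extend the set to a spread set of size $k-1$. The $k+1$ unused groups each have at least $\lfloor m/(2k)\rfloor\ge m/(4k)$ members. Each of these members completes a different candidate.

**Regularity.** Each $F_i$ is a maximum of convex functions. In the Euclidean norm, $\pi_i$ is $3m$-Lipschitz and $\varphi$ is $3m^2$-Lipschitz. Since $2k\le m$, the function $F_i$ is $3m^3$-Lipschitz. As $|\Lambda x|\le\rho\|x\|_p$, the function $f_i$ is $1$-Lipschitz for the $\ell_p$ norm. The points constructed above have slack at least
$$\frac\sigma{3m^3\rho}=\frac1{864\,kD^{3/2}d^3m^7}\ge(md)^{-8}.$$
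Finally, $\pi_i(0)\le0$ gives $F_i(0)\ge1-\sigma>0$. ∎

### A.3 Proof of Lemma 3

The adversary plays $r=\lfloor D/(5L)\rfloor$ rounds of $n=\lfloor k/4\rfloor$ queries. It keeps a list of affine functions called *links*, each held by one member of the pool. It answers according to the current functions
$$g_i(z)=\max\big(\{-\eta\}\cup\{\ell(z)-3\eta:\ \ell\text{ is a link held by }i\}\big).\tag{3}$$
A new link is *safe* if it is at most $\eta$ at every point previously queried to its holder. Adding a safe link does not change $g_i$ near those points, so all earlier answers remain valid.

**Invariants.** After $t$ rounds the adversary has $1+tL$ links, a subspace $E\subseteq\mathbb R^D$, a unit vector $v_t\in E$, and a point $z_t$ with $|z_t|^2=t+1$. Let $\Pi$ be the orthogonal projection onto $E$. Define the following operators on $E$:
$$M_i=I+\eta^{-2}\sum_{z\text{ queried to }i}(\Pi z)(\Pi z)^\top,\qquad Q_i=I-M_i^{-1}.$$
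They satisfy $M_i\succeq I$ and $0\preceq Q_i\preceq I$, and they are updated only between rounds. The adversary maintains three invariants.

- **(I1)** Every link vanishes at $z_t$, and the links sum to the function $z\mapsto1-\langle v_t,z\rangle$.
- **(I2)** $\sum_iQ_i\preceq(k/8)I$ on $E$.
- **(I3)** $\sum_i\ln\det M_i+(k/8)\operatorname{codim}E\le tnL$.

Initially $E=\mathbb R^D$, and $z_0=v_0$ is any unit vector. An arbitrary member holds the link $1-\langle v_0,z\rangle$. All later links are linear, with gradient of norm at most $2\sqrt D$, so (3) is always a pool problem. By (I1), it is live.

**Splitting $v_t$.** We claim the following at any moment of round $t+1$, including its start and its end. There are vectors $a_1,\dots,a_L$ and members $i_1,\dots,i_L$, not necessarily distinct, such that

- $a_1+\dots+a_L=v_t$ and $|a_l|\le1$ for each $l$;
- each $i_l$ has received at most $t$ queries;
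- $|\langle a_l,z\rangle|\le\eta$ at every point $z$ queried to $i_l$.

Call a member *good* if it has not been queried in the current round and was queried at most $t$ times before. At most $n$ members fail the first condition, and at most $tn/(t+1)\le n$ fail the second. So at least $k/2$ members are good. By (I2), for every $w\in E$ some good member $i$ satisfies
$$|Q_iw|^2\le\langle w,Q_iw\rangle\le|w|^2/4 .$$

Put $w_0=v_t$. For $l=1,\dots,L-1$, choose such a member $i_l$ for $w_{l-1}$, and set
$$w_l=Q_{i_l}w_{l-1},\qquad a_l=w_{l-1}-w_l=M_{i_l}^{-1}w_{l-1}.$$
Let $a_L=w_{L-1}$, and let $i_L$ be any good member. The first two properties follow.

For $l<L$, we have $a_l\in E$, and $M_{i_l}$ accounts for all the queries to $i_l$ because $i_l$ is good. Therefore
$$\eta^{-2}\sum_{z\text{ queried to }i_l}\langle a_l,z\rangle^2\le\langle a_l,M_{i_l}a_l\rangle=\langle w_{l-1},M_{i_l}^{-1}w_{l-1}\rangle\le1 .$$
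For $l=L$, we have $|a_L|\le2^{1-L}\le\eta/\rho$, and every query has norm at most $\rho$. This proves the claim.

**A dead problem is always available.** Give the link $\langle a_l,z\rangle$ to $i_l$, for each $l$. These links are safe. By (I1), the links now sum to the constant $1$, and there are at most $1+rL\le D$ of them. At every $z$, some link is therefore at least $1/D=6\eta$, so $\max_ig_i(z)\ge3\eta$. This problem is dead and agrees with all the answers so far.

The adversary only keeps this option in reserve. To continue the game, it proceeds as follows.

**Updating $E$ at the end of round $t+1$.** Add the $n$ new queries to the operators $M_i$. Since $M_i\succeq I$, each query increases one $\ln\det M_i$ by at most $\ln(1+\rho^2/\eta^2)\le L$. So (I3) holds with $t+1$ in place of $t$.

While some unit vector $e\in E$ has $\sum_i\langle e,Q_ie\rangle>k/8$, replace $E$ by $E\cap e^\perp$. This replaces each $M_i$ by its compression to $E\cap e^\perp$. By Cramer's rule, its determinant is multiplied by
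$$\langle e,M_i^{-1}e\rangle=1-\langle e,Q_ie\rangle .$$
Hence $\sum_i\ln\det M_i$ drops by more than $k/8$, and (I3) is preserved. When the loop stops, (I2) holds. Since $\ln\det M_i\ge0$, (I3) gives
$$\operatorname{codim}E\le2(t+1)L .$$

**Extending the chain.** Take the splitting of $v_t$ from the end of the round, before $E$ was updated. Choose a unit vector $v_{t+1}$ in the new $E$ that is orthogonal to

- the point $z_t$ and the gradients of the $1+tL$ existing links,
- the vectors $a_1,\dots,a_L$, and
- the at most $tL$ points queried to $i_1,\dots,i_L$.

Together with membership in $E$, these are at most $(4t+3)L+2\le4rL<D$ linear conditions, so $v_{t+1}$ exists. Put $z_{t+1}=z_t+v_{t+1}$, and give $i_l$ the link
$$\ell_l(z)=\langle a_l,z\rangle-\langle a_l,z_t\rangle\langle v_{t+1},z\rangle .$$

These links are safe, and their gradients have norm at most $1+|z_t|\le2\sqrt D$. All links, old and new, vanish at $z_{t+1}$. By (I1) we have $\langle v_t,z_t\rangle=1$, so the new links sum to $\langle v_t-v_{t+1},z\rangle$. Thus (I1) holds for $t+1$. The adversary can play all $r$ rounds, which amounts to $q$ queries. ∎

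### A.4 Proof of Theorem 1

Suppose that the attack makes at most $mq/8$ queries on every $(md)^{-8}$-regular mixture.

Run a separate copy of the adversary of Lemma 3 for each candidate. Answer each query through (1), consulting only the copy that it touches, if any. When a copy has answered $q$ queries, fix a dead problem consistent with its answers, and use that problem from then on. By Lemma 2, the answers are at all times those of some $(md)^{-8}$-regular mixture. So the attack stops within its budget and returns a point $\hat x\in B$.

If a candidate is active at $\hat x$ and its problem is not yet fixed, fix a consistent dead problem for it. Fix consistent live problems for all the remaining candidates. On the resulting mixture, the attack receives the same answers and returns $\hat x$. At most $m/8+1<m/4$ candidates are dead.

The set $S(\hat x)$ is not a candidate. Otherwise it would be active by Lemma 2(c), hence dead, and this contradicts Lemma 2(b). So it is a spread set of size less than $k$. By Lemma 2(d), a live candidate contains it, and $\hat x$ is not maximal.

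A maximal attack therefore needs more than $mq/8$ queries. We have $k=\Theta(\min\{m,d\})$, $D\ge d/2$ and $L=O(\log(md))$. For $C$ large, both factors of $q$ are at least $1$, so $q=\Omega(d\min\{m,d\}/\log(md))$. ∎

### A.5 Proof of Theorem 2

Set
$$\kappa=\sqrt{20\ln(md)/D},\qquad b=12\kappa,\qquad r=\lfloor1/(24\kappa)\rfloor-1 .$$
For $C$ large we have $1\le r\le D/2$ and $r=\Theta(\sqrt{d/\log(md)})$. Also $(r+1)b\le1/2$ and $b/2\ge\eta$.

**The random pool problem.** For a candidate $R$, draw a uniformly random orthonormal sequence $v_1,\dots,v_r$ in $\mathbb R^D$. Put $z_0=0$ and $z_s=v_1+\dots+v_s$. The links are
$$\ell_1(z)=1-\langle v_1,z\rangle,\qquad \ell_s(z)=\langle v_{s-1}-v_s,z\rangle\quad(2\le s\le r),\qquad \ell_{r+1}(z)=\langle v_r,z\rangle .$$
Link $\ell_s$ is held by $i_s$, where $i_1$ is uniform in $R$ and $i_{s+1}$ is uniform in $R\setminus\{i_s\}$. With probability $\theta=24/m$, the last link $\ell_{r+1}$ is deleted. The vectors, the holders and the deletion are independent.

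For $0\le t\le r$, define the wall
$$W_t(z)=\max_{|\xi|\le1}\Big\{\langle\xi,z\rangle-\tfrac12|\xi|^2-\max_{0\le s\le t}\big(\langle\xi,z_s\rangle-s\kappa\big)\Big\}-2 .$$
It is convex and $1$-Lipschitz, and $W_t(0)\le-2$. By strong concavity, its maximizer $\xi_t(z)$ is unique and continuous in $z$. Let
$$g_i=\max\big(\{-b/2,\ W_r\}\cup\{\ell_s-b:\ \ell_s\text{ is present and }i_s=i\}\big).$$
This is a pool problem.

If $\ell_{r+1}$ is deleted, all remaining links vanish at $z_r$, and $W_r(z_r)\le r\kappa-2\le-1$. So the problem is live. Otherwise the links sum to $1$, so at every point one of them is at least $1/(r+1)\ge2b$. Then the problem is dead.

For $t<r$, define $g_i^t$ like $g_i$, but with $W_t$ in place of $W_r$ and with only the links $\ell_1,\dots,\ell_t$.

**Claim.** *Let $t<r$, and let $z'$ be the component of $z$ orthogonal to $v_1,\dots,v_t$. Suppose that*
$$|\langle v_s,z'\rangle|\le\kappa|z'|\quad\text{and}\quad|\langle v_s,\xi_t(z)\rangle|<\kappa\qquad\text{for all }t<s\le r.\tag{4}$$
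*Then $g_i=g_i^t$ near $z$ for every $i\ne i_{t+1}$. Moreover, $\max_ig_i(z)\ge\eta$.*

*Proof.* We always have $W_r\le W_t$. At $\xi=\xi_t(z)$, condition (4) makes every term with $s>t$ in the inner maximum of $W_r$ smaller than the term $s=t$. Hence $W_r(z)=W_t(z)$. The same holds near $z$, by continuity of $\xi_t$.

Testing $\xi=z'/|z'|$, or $\xi=0$ if $z'=0$, gives $|z'|\le W_t(z)+5/2$. If $i\ne i_{t+1}$ holds a link $\ell_s$ with $s>t$, then $s\ge t+2$. Such a link involves only vectors of index greater than $t$. So
$$\ell_s(z)-b\le2\kappa|z'|-12\kappa\le2\kappa W_t(z)-7\kappa<\max\{-b/2,\ W_t(z)\}.$$
This proves the first assertion.

Now suppose that $\max_ig_i(z)<\eta$. Summing the first $r$ links gives $1-\langle v_r,z\rangle<r(b+\eta)\le2/3$. On the other hand, $W_t(z)=W_r(z)<\eta$ gives $|z'|<3$. Then (4) gives $\langle v_r,z\rangle\le3\kappa<1/3$, a contradiction. ∎

Draw these problems independently for all candidates, and let $N\le mkr/1000$. By averaging, it suffices to show that every deterministic attack with at most $N$ queries returns a maximal point with probability less than $1/2$.

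**An idealized run.** Each candidate has a *level*, initially $0$. It is *open* when its level is $r$. Suppose that a query $(i,x)$ touches $R$.

1. If $R$ has level $t<r$ and $i=i_{t+1}$, its level first rises by one.
2. If $R$ is now open, the query is answered through (1) with the true $g_i$. Otherwise it is answered with $g_i^t$, where $t$ is the updated level.

In the latter case $i\ne i_{t+1}$, because consecutive holders differ. Queries that touch no candidate receive their true answer. The run is stopped after at most $N$ queries. We call its output $\hat x$, taking $\hat x=0$ if there is none.

Let the *history* consist of the queries, the level changes, the vectors and holders up to the current level of each candidate, and the complete problems of the open candidates. It determines all the answers. Given the history, a candidate of level $t<r$ has the following properties.

- Each $v_s$ with $s>t$ is uniform on the unit sphere orthogonal to $v_1,\dots,v_t$.
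- The holder $i_{t+1}$ is uniform among the members that have not been tried at this level, excluding $i_t$ when $t\ge1$.
- The candidate is live with probability $\theta$, independently of the other candidates.

**Few candidates are opened.** Call a query that touches an unopened candidate *early* if fewer than $k/2$ queries have failed to raise its current level. An early query raises the level with probability at most $1/(k/2-1)\le4/k$. Every other rise follows at least $k/2$ failed queries at the same level, so there are at most $2N/k$ such rises. Opening a candidate takes $r$ rises. The final number $X$ of open candidates therefore satisfies
$$\mathbb EX\le\frac{6N}{kr}\le0.006\,m .$$

**Four unlikely events.**

1. *Condition (4) fails, either at a query answered with some $g_i^t$, or at $\hat x$ for an unopened active candidate.* For $v$ uniform on the unit sphere of an $n$-dimensional subspace and a fixed vector $e$ with $|e|\le1$, we have $\Pr[|\langle v,e\rangle|\ge\kappa]\le2\exp(-n\kappa^2/2)$ [2]. Here $n\ge D/2$, and the vectors $z'$ and $\xi_t(z)$ are determined by the history. This event has probability at most $4r(N+1)(md)^{-5}\le0.01$.

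2. *Some open candidate is live.* Each opening reveals a live problem with conditional probability $\theta$. This event has probability at most $\theta\,\mathbb EX\le0.144$.

3. *$X>m/8$.* By Markov's inequality, this has probability at most $0.048$.

4. *$X\le m/8$, $|S(\hat x)|<k$, and no live candidate contains $S(\hat x)$.* Reveal also the problem of the candidate that is active at $\hat x$, if any. By Lemma 2(a), this determines $S(\hat x)$. If the first two conditions hold, Lemma 2(b) and (d) give at least $m/4-m/8-1\ge m/12$ unrevealed candidates that contain $S(\hat x)$. This event has probability at most $(1-\theta)^{m/12}\le e^{-2}<0.136$.

Suppose that none of the four events occurs. By the Claim and induction on the queries, the true run coincides with the idealized run.

If $S(\hat x)$ were a candidate $R$, then by Lemma 2(b) and (c) it would be live and active, with $\max_ig_i^R<\eta$ at the output. It cannot be open, because event 2 does not occur. It cannot be unopened, by the second assertion of the Claim. Hence $|S(\hat x)|<k$. Since events 3 and 4 do not occur, a live candidate contains $S(\hat x)$, and $\hat x$ is not maximal.

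The attack thus succeeds with probability at most $0.338<1/2$. So $N>mkr/1000$ is necessary, which is the stated bound. ∎

### A.6 Proof of Theorem 3

Throughout the run, $P$ is vulnerable. We also have $V(P)\subseteq K\subseteq B$, because $K$ is cut only with members of $P$, and $P$ only grows. By (2) and Grünbaum's theorem, fewer than $T$ cuts are made.

Step 2 is therefore executed at most $T$ times, at a total cost of at most $Tm$ queries. Each addition to $P$ causes a cut, so $|P|<T$, and every tested set has at most $\min\{m,T\}$ members. Each test removes one classifier from $U$, so there are at most $m$ tests. By Lemma 1, they cost at most $Tm\min\{m,T\}$ queries.

At termination, $\bar x$ fools every member of $P\cup U$. Any $j\notin S(\bar x)$ was therefore tested and rejected against a pool $P'\subseteq P\subseteq S(\bar x)$. Since $P'\cup\{j\}$ is not vulnerable, neither is $S(\bar x)\cup\{j\}$. Hence $\bar x$ is maximal. ∎

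### A.7 Proof of Proposition 1

**(a)** In Lemma 1 and Algorithm 1, use the ellipsoid method [10] in place of centroids. Start from the Euclidean ball of radius $\sqrt d$. Whenever the center lies outside $B$, cut with a violated facet of $B$.

Each central cut costs $O(d^2)$ operations and multiplies the volume by $e^{-\Omega(1/d)}$. The proofs in A.1 and A.6 then hold with $T'=O(d^2\log(2d/\gamma))$ in place of $T$. Each evaluation of a classifier costs $O(d)$ operations, so the total is $m\cdot\mathrm{poly}(d,\log(1/\gamma))$.

**(b)** Let $\mathcal A$ and $\mathcal A'$ be the two lists of subsets of $[d]$. We may assume that $[d]\notin\mathcal A$ and $\emptyset\notin\mathcal A'$, since the answer is immediate otherwise. Write $\omega=(\mathbf 1+x)/2\in[0,1]^d$. For $A\in\mathcal A$ and $A'\in\mathcal A'$, define the affine margin functions
$$f_A=\frac1d\Big(\sum_{t\in A}(1-\omega_t)+\sum_{t\notin A}\omega_t-\frac14\Big),\qquad f_{A'}=\frac1d\Big(\frac12-\sum_{t\in A'}\omega_t\Big).$$
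They are $1$-Lipschitz in $x$ for the $\ell_\infty$ norm.

Fooling $A$ means that $\|\omega-\mathbf 1_A\|_1\le1/4$. This excludes fooling a different set of $\mathcal A$, and it excludes fooling any $A'$ disjoint from $A$. Conversely, $\omega=\mathbf 1_A$ fools $A$ and every $A'$ that meets $A$. The point $\omega=\mathbf 1$ fools exactly $\mathcal A'$. All these points have slack at least $1/(4d)$, so the mixture is $1/(4d)$-regular.

Some $A$ therefore meets every $A'$ if and only if the point $\omega=\mathbf 1$ is not maximal. This is also equivalent to the final pool of LCA containing a member of $\mathcal A$, when $\mathcal A'$ comes first in the order. The mixture has $m=2n$ members and is built in near-linear time, so either algorithm would refute the conjecture. ∎
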